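# The sharp loss of resolvent-based state bounds for positive linear systems, with an application to coupled differential-difference equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The state bounds of Nam and Luu for positive coupled differential-difference equations (CDDEs) rest on an exponential estimate for the delay-free system $\dot u=Au$, whose constant factor is read from a resolvent of $A$. We determine, up to absolute constants, how far estimates of this kind can be improved. An estimate may be any nondecreasing function of the initial values of the linear Lyapunov functions and of the first $k$ powers of the real resolvent, applied to the initial bound and read in the component concerned. For stable Metzler matrices of order $n\ge7$, the worst-case relative error of the best such estimate has exact order $\min\{n^2/k,(n^2/k)^{1/4}\}$. A bounded error thus requires $k$ of order $n^2$, although order $n$ suffices for triangular matrices. The lower bound comes from rings connected in series, and the upper bound from a local mean-value inequality for positive systems. The improved estimate yields valid state bounds for CDDEs with bounded delays and disturbances, as an example illustrates.

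## 1. Introduction

Positivity reduces many questions about time-delay systems to linear algebra. For positive CDDEs, stability under time-varying delays can be tested on the coefficient matrices [2, 3], and decay rates are available for wide classes of positive delay systems [4]. Nam and Luu [1] added bounded disturbances. They found the smallest componentwise ultimate bound, together with a staircase bound on the transient.

The length of a step of that staircase comes from an estimate $u_i(t)\le\gamma e^{-\alpha t}$ for $\dot u=Au$. The factor $\gamma$ is optimal among those given by linear Lyapunov functions, and it is computed from $(A+\alpha I)^{-1}$. It can nevertheless exceed the smallest valid factor by an arbitrarily large ratio, already in dimension two (Section 4). The natural remedy is to use the resolvent at other real points, and then its powers. We ask how much this can achieve.

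Two lines of earlier work are close to the question. The first compares transients with resolvents or Lyapunov functions. The Kreiss matrix theorem bounds $\sup_t\|e^{tA}\|$ through the first power of the complex resolvent, with the factor $en$ [5, 6]. The worst loss of quadratic Lyapunov functions is also linear in $n$ [7]. For positive operators, growth in time under a Kreiss condition is studied in [8]. The Post–Widder formula [9] recovers the solution from the $k$th power of the real resolvent as $k\to\infty$, but it does not say how large $k$ must be in a given dimension.

The second line concerns absorption times of Markov chains, whose densities are responses of positive systems. A cascade of identical stages is the least variable [10] and has the steepest increase [11, 12]. For discrete chains with $n$ states, Norris, Peres and Zhai [13] bound the probability of absorption at time $t$ by $n/t$, and by $\sqrt{2n}/t$ for reversible chains and $t\ge4n+4$. Such bounds compare a response with its total mass. Our problem requires a comparison with its mass in a short time window, and cascades turn out not to be the worst case.

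Let $\Lambda(n,k)$ be the worst-case ratio between the best resolvent estimate of order $k$ (Definition 1) and the smallest valid factor. We prove that, for $n\ge7$ and $k\ge1$,

$$c_0\min\Big\{\frac{n^2}{k},\frac{n^{1/2}}{k^{1/4}}\Big\}\le\Lambda(n,k)-1\le19\min\Big\{\frac{n^2}{k},\frac{n^{1/2}}{k^{1/4}}\Big\},\tag{1}$$

where $c_0>0$ is an absolute constant. To our knowledge, this dependence on $n$ and $k$ is new. The work has three parts: (i) an explicit estimate that attains the upper bound; (ii) examples that give the lower bound, and a version of it for arbitrary procedures with inexact data; (iii) a transfer of the estimate to CDDEs.

The sharp results concern the delay-free subsystem. The lower bounds apply to a class of estimates and do not exclude finding the factor by simulation. The CDDE bound is not claimed to be the smallest one.

Section 2 sets up the problem, Section 3 contains the theorems and their proofs, Section 4 works out an example, and Section 5 concludes.

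## 2. Problem statement and preliminaries

*Notations:* The relations $\preceq$, $\prec$, the positive part $v^+$ and suprema of vectors are componentwise. The $i$th unit vector is $e_i$, the vector of ones is $\mathbf 1$, and $s(A)$ is the spectral abscissa. A matrix is Metzler if its off-diagonal entries are nonnegative, Hurwitz if $s(A)<0$, and Schur if its spectral radius is below one.

We use the following standard facts [14]. For a Metzler matrix, $e^{tA}$ ($t\ge0$) and $(zI-A)^{-1}$ ($z>s(A)$) are nonnegative with positive diagonals. A matrix $W\succeq0$ is Schur if $Wv\prec v$ for some $v\succ0$, and a nonnegative Schur matrix satisfies $(I-W)^{-1}\succeq0$. Stirling's inequalities give

$$\frac{\sqrt k}{e}\le\sigma_k:=\frac{k^ke^{-k}}{(k-1)!}\le\sqrt{\frac{k}{2\pi}}.\tag{2}$$

The system studied in [1] is

$$\begin{aligned}\dot x(t)&=Ax(t)+By(t-h_1(t))+\omega(t),\\ y(t)&=Cx(t)+Dy(t-h_2(t))+d(t),\qquad t\ge0.\end{aligned}\tag{3}$$

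Here $A$ is a Metzler matrix of order $n$, the matrices $B,C,D$ are nonnegative, $D$ is Schur, and $s(A+B(I-D)^{-1}C)<0$. The delays are continuous with values in $[0,h_M]$. The disturbances satisfy $0\preceq\omega\preceq\overline\omega$ and $0\preceq d\preceq\overline d$. Initially, $0\preceq x(0)\preceq\overline\psi$ and $0\preceq y\preceq\overline\phi$ on $[-h_M,0)$. Solutions have $x$ locally absolutely continuous and $y$ locally bounded.

The delay-free subsystem is

$$\dot u=Au,\qquad0\preceq u(0)\preceq\theta.\tag{4}$$

Fix an index $i$ and a rate $\alpha\ge0$ with $s(A)+\alpha<0$. The smallest number $\beta$ such that $u_i(t)\le\beta e^{-\alpha t}$ for all solutions of (4) is

$$\beta_i(\theta)=\sup_{t\ge0}e^{\alpha t}e_i^Te^{tA}\theta .$$

Put $R=-(A+\alpha I)^{-1}$. If $v^Tu$ is a linear Lyapunov function with $v^T(A+\alpha I)\prec0$, then $v^T\theta$ is a positive combination of the entries of $R\theta$. Optimizing over $v$ gives the factor of [1, Lemma 4 and (32)]:

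$$\gamma_i(\theta)=\min_{j:\,R_{ji}>0}\frac{(R\theta)_j}{R_{ji}}\ \ge\ \beta_i(\theta).\tag{5}$$

**Definition 1.** The *data of order $k$* of a vector $\theta\succeq0$ are the entries of $R\theta$ and the numbers

$$g_j(z,\theta)=e_i^T(zI-A)^{-j}\theta,\qquad1\le j\le k,\quad z>s(A).$$

A *resolvent estimate of order $k$* is a function $\widehat\beta$ of $\theta\succeq0$, depending arbitrarily on $A,\alpha,i$, such that

(a) $\widehat\beta(\theta)\ge\beta_i(\theta)$ for all $\theta$;

(b) $\widehat\beta(\theta')\le\widehat\beta(\theta)$ whenever each datum of $\theta'$ is at most the corresponding datum of $\theta$.

Its *loss* is the least $K\in[1,\infty]$ with $\widehat\beta\le K\beta_i$. We denote by $\Lambda(n,k)$ the supremum, over $i$ and all Metzler matrices of order $n$ with $s(A)+\alpha<0$, of the infimum of the losses of such estimates.

Condition (b) holds for every formula built from the data by sums, products, positive powers, maxima, minima and positive coefficients. In particular, (5) is an estimate of order one. Replacing $A$ by $A+\alpha I$ shows that $\Lambda(n,k)$ does not depend on $\alpha$. Our aim is to find its size.

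Let $\mathcal P_n$ be the set of functions $f(t)=c^Te^{tA}\theta$, where $A$ is Hurwitz and Metzler of order $n$ and $c,\theta\succeq0$. Define the Post–Widder means and their supremum by

$$M_k[f](z)=\int_0^\infty\frac{z^kt^{k-1}e^{-zt}}{(k-1)!}f(t)\,dt,\qquad\kappa_k[f]=\sup_{z>0}M_k[f](z).$$

The kernel is a probability density with mean $k/z$. Also,

$$z^{-j}M_j[f](z)=j\int_z^\infty\zeta^{-j-1}M_{j+1}[f](\zeta)\,d\zeta .$$

Hence, for $f\ge0$,

$$\kappa_1[f]\le\kappa_2[f]\le\dots\le\sup f.\tag{6}$$

For $f(t)=e^{\alpha t}e_i^Te^{tA}\theta$ we have $M_k[f](z)=z^kg_k(z-\alpha,\theta)$.

We need one known result, the steepest increase property.

**Lemma 1** (O'Cinneide [11], Yao [12]). If $f$ is the density of the absorption time of a continuous-time Markov chain with $n$ transient states, then $f(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.

**Remark 1.** Let $A$ be Hurwitz and Metzler, $\theta\succ0$ and $V=\operatorname{diag}(-A^{-1}\theta)$. Then $V^{-1}AV$ generates such a chain, with absorption rates $V^{-1}\theta$. Its absorption density from state $i$ is a positive multiple of $e_i^Te^{tA}\theta$. Differentiating in Lemma 1 and letting $\theta$ tend to a unit vector gives

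$$\big((n-1)I-tA\big)e^{tA}\succeq0,\qquad t>0.\tag{7}$$

## 3. Main results

### 3.1. An improved exponential componentwise estimate

*A.1. A local mean-value inequality*

**Lemma 2.** For every $f\in\mathcal P_n$ and all $t,\lambda>0$,

$$f(t)\le\Big(1+\frac{\sqrt{n(1+\lambda t/2)}}{\lambda t}\Big)\,\frac\lambda2\int_0^\infty e^{-\lambda|r-t|}f(r)\,dr.\tag{8}$$

*Proof.* Write $f(r)=c^Tu(r)$ with $u(r)=e^{rA}\theta$. By continuity we may assume that $c,\theta\succ0$, so that $u(r)\succ0$.

*Step 1: Normalization.* Define the weighted past and future masses

$$a(r)=\int_0^re^{-\lambda\tau}u(r-\tau)\,d\tau,\qquad b(r)=\int_0^\infty e^{-\lambda\tau}u(r+\tau)\,d\tau .$$

Each derivative can be written in two ways:

$$\dot a=Aa+e^{-\lambda r}\theta=u-\lambda a,\qquad\dot b=Ab=\lambda b-u.\tag{9}$$

Put $v=a+b\succ0$, $w(r)^T=c^Te^{(t-r)A}$ and $Z=c^Tv(t)$. Thus $Z$ is the integral in (8). For $0\le r\le t$ and $1\le j\le n$, set

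$$F_j=\frac{a_j}{v_j},\qquad P_j=\frac{w_jv_j}{Z}.$$

Add an index $0$ with

$$F_0=1,\qquad P_0(r)=\frac1Z\int_r^te^{-\lambda\tau}w(\tau)^T\theta\,d\tau .$$

Since $(w^Tv)'=e^{-\lambda r}w^T\theta$, the nonnegative numbers $P_0,\dots,P_n$ sum to one.

For distinct $j,l\ge1$, let $Q_{jl}=A_{jl}v_l/v_j$, and for $j\ge1$ let $Q_{j0}=e^{-\lambda r}\theta_j/v_j$. All other $Q_{jl}$ are zero. These nonnegative numbers are the rates of a Doob transform. The first expressions in (9) give, for $0\le j\le n$,

$$\dot F_j=\sum_{l=0}^nQ_{jl}(F_l-F_j),\qquad\dot P_j=\sum_{l=0}^n(P_jQ_{jl}-P_lQ_{lj}).\tag{10}$$

The second expressions give, for $j\ge1$,

$$\dot F_j=\frac{u_j}{v_j}-2\lambda F_j(1-F_j).\tag{11}$$

*Step 2: A decreasing functional.* Consider the Lipschitz function

$$G(r)=\frac12\sum_{j,l=0}^nP_jP_l\,|F_j-F_l| .$$

Take $\operatorname{sgn}0=0$. By symmetry and (10), for almost every $r$,

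$$-\dot G=\sum_{j,l,\nu=0}^nP_jP_lQ_{j\nu}\Big[|F_\nu-F_l|-|F_j-F_l|-\operatorname{sgn}(F_j-F_l)(F_\nu-F_j)\Big].$$

Every bracket is nonnegative, because the absolute value is convex. For $l=j$ the bracket equals $|F_\nu-F_j|$. Keeping only these terms and using (10) gives $-\dot G\ge\sum_jP_j^2|\dot F_j|$.

At $r=0$ we have $F_j=0$ for all $j\ge1$, so $G(0)=P_0(0)(1-P_0(0))\le1/4$. As $G(t)\ge0$,

$$\int_0^t\sum_{j=1}^nP_j^2|\dot F_j|\,dr\le\frac14.\tag{12}$$

*Step 3: Conclusion.* Since $0\le F_j\le1$, equation (11) gives $\dot F_j\ge-\lambda/2$. Therefore

$$\int_0^t(\dot F_j)^+dr\le1+\lambda t/2.\tag{13}$$

As in [13, Lemma 2.1], we split the response at an intermediate time $r$ and integrate over $r$. For every $r\in[0,t]$,

$$\frac{f(t)}{Z}=\frac{w^Tu}{Z}=\sum_{j=1}^nP_j\frac{u_j}{v_j}.$$

By (11), the Cauchy–Schwarz inequality, (12) and (13),

$$\frac{tf(t)}Z\le\frac{\lambda t}2+\int_0^t\sum_{j=1}^nP_j(\dot F_j)^+dr\le\frac{\lambda t}2+\frac12\sqrt{n(1+\lambda t/2)} .$$

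This is (8). ∎

*A.2. An estimate of order $k$*

Set

$$K(n,k)=\min\big\{9+11\,n^{1/2}k^{-1/4},\ e^{2n^2/k}\big\}.$$

**Theorem 1.** For all $n,k\ge1$ and $f\in\mathcal P_n$,

$$\kappa_k[f]\le\sup f\le K(n,k)\,\kappa_k[f].\tag{14}$$

Consequently, if $A$ is Metzler of order $n$ and $s(A)+\alpha<0$, then

$$\widehat\beta_i(\theta)=K(n,k)\,\sup_{z>0}\ z^ke_i^T\big((z-\alpha)I-A\big)^{-k}\theta\tag{15}$$

is a resolvent estimate of order $k$ with loss at most $K(n,k)$.

*Proof.* By (6), only the right inequality in (14) needs proof. Write $\kappa=\kappa_k[f]$ and $\delta=k^{-1/2}$.

*Step 1: Integrals over intervals.* Let $\tau>0$ and $z=k/\tau$. At the point $r=\tau e^{\xi}$, the kernel of $M_k$ equals

$$\frac{\sigma_k}{r}\exp\big(-k(e^\xi-1-\xi)\big).$$

For $-\delta\le\xi\le0$ we have $e^\xi-1-\xi\le\xi^2/2$, so by (2) the kernel is at least $e^{-3/2}/(\delta\tau)$. Hence

$$\int_{\tau e^{-\delta}}^\tau f\le e^{3/2}\kappa\,\delta\tau .$$

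Let $0\le\tau_1\le\tau$. Apply this inequality with each right endpoint $\tau e^{-l\delta}\ge\tau_1$, $l=0,1,\dots$, and add the results. For $l\ge1$ we have $\delta\tau e^{-l\delta}\le\tau e^{-(l-1)\delta}-\tau e^{-l\delta}$, so

$$\int_{\tau_1}^\tau f\le e^{3/2}\kappa\,(\tau-\tau_1+\delta\tau).\tag{16}$$

*Step 2: The first term of $K(n,k)$.* Fix $t>0$ and take $\lambda=\sqrt k/t$. By Fubini's theorem and (16),

$$\begin{aligned}\frac\lambda2\int_0^\infty e^{-\lambda|r-t|}f(r)\,dr&=\frac{\lambda^2}2\int_0^\infty e^{-\lambda\xi}\int_{(t-\xi)^+}^{t+\xi}f(r)\,dr\,d\xi\\&\le e^{3/2}\kappa\Big(1+\frac{\delta\lambda t}2+\frac\delta2\Big)\le2e^{3/2}\kappa .\end{aligned}$$

The first factor in (8) is at most $1+\sqrt{3/2}\,n^{1/2}k^{-1/4}$. Lemma 2 therefore gives $f(t)\le(9+11n^{1/2}k^{-1/4})\kappa$.

*Step 3: The second term.* Put $\nu=2(n-1)$. The square of the matrix in (7), taken at time $t/2$, is nonnegative. This gives $t^2\ddot f-2\nu t\dot f+\nu^2f\ge0$, and so

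$$(t^{-\nu}f)''=t^{-\nu-2}\big(t^2\ddot f-2\nu t\dot f+\nu(\nu+1)f\big)\ge0 .$$

Fix $\tau>0$ and take $z=(k+\nu)/\tau$. Jensen's inequality yields

$$M_k[f](z)=\frac{(k+\nu-1)!}{(k-1)!\,z^\nu}M_{k+\nu}[t^{-\nu}f](z)\ge\frac{(k+\nu-1)!}{(k-1)!\,(k+\nu)^\nu}f(\tau).$$

It follows that

$$f(\tau)\le\kappa\prod_{l=1}^\nu\frac{k+\nu}{k+\nu-l}\le\kappa\prod_{l=1}^\nu\Big(1+\frac lk\Big)\le\kappa\,e^{2n^2/k}.$$

The proof is complete. ∎

**Remark 2.** If $A$ is triangular, $K(n,k)$ can be replaced by $\sigma_{k+n-1}/\sigma_k$, which is at most $1.09\sqrt{1+n/k}$ by (2).

Indeed, $f$ is then a nonnegative combination of convolutions of at most $n$ decaying exponentials. Writing each convolution as an integral over a simplex shows that $f$ is a nonnegative mixture of functions $f_0(t)=t^re^{-bt}$ with $0\le r\le n-1$ and $b>0$. For these functions,

$$\frac{M_k[f_0](k/t)}{f_0(t)}=\frac{(k+r-1)!}{(k-1)!\,k^r}\,e^{bt}\Big(1+\frac{bt}k\Big)^{-k-r}\ge\frac{\sigma_k}{\sigma_{k+r}},$$

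the minimum being at $bt=r$. The claim follows because $\sigma_k$ increases with $k$. Thus $k=n$ gives a bounded loss for cascades.

**Remark 3.** The induced $\ell^p$ norm of a nonnegative matrix is attained on nonnegative vectors. Hence (14) gives, for every Hurwitz Metzler matrix and every such norm, the Kreiss-type inequality

$$\sup_{t\ge0}\|e^{tA}\|\le K(n,k)\sup_{z>0}\|z^k(zI-A)^{-k}\| .$$

### 3.2. Lower bounds for all resolvent estimates

*B.1. Adding a constant response*

Let $A_0$ be Hurwitz and Metzler of order $n-1$, and let $i\le n-1$. A matrix of smaller order can first be padded with decoupled stable states. For $\varepsilon>0$, put

$$A=\begin{bmatrix}A_0&\mathbf 1\\0&0\end{bmatrix}-(\alpha+\varepsilon)I,\qquad s(A)=-\alpha-\varepsilon .$$

Let $\theta^\circ\succ0$ be the multiple of $(-A_0^{-1}\mathbf 1,\,1)$ with $\theta_i^\circ=1$. It lies in the kernel of the block matrix above.

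Take $a\ge0$ and $\theta_0\succeq0$, and let $f(t)=e_i^Te^{tA_0}\theta_0$. For $\theta=a\theta^\circ+(\theta_0,0)$ and $\zeta=z+\alpha+\varepsilon>0$, we have

$$\begin{aligned}\beta_i(\theta)&=\sup_{t\ge0}e^{-\varepsilon t}\big(a+f(t)\big),\\ g_j(z,\theta)&=\zeta^{-j}\big(a+M_j[f](\zeta)\big),\\ R\theta&=a\varepsilon^{-1}\theta^\circ+\big((\varepsilon I-A_0)^{-1}\theta_0,\,0\big).\end{aligned}\tag{17}$$

The last term stays bounded as $\varepsilon\to0$.

**Lemma 3.** If $f\not\equiv0$ is as above, then $\Lambda(n,k)\ge\sup f/\kappa_k[f]$.

*Proof.* Compare $\theta'=(\theta_0,0)$ with $\theta=\kappa_k[f]\,\theta^\circ$. By (6) and (17), $g_j(z,\theta')\le g_j(z,\theta)$ for all $j\le k$ and $z>s(A)$. For small $\varepsilon$ we also have $R\theta'\preceq R\theta$. Every estimate of order $k$ therefore satisfies

$$\widehat\beta(\theta)\ge\widehat\beta(\theta')\ge\sup_te^{-\varepsilon t}f(t),$$

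whereas $\beta_i(\theta)=\kappa_k[f]$. Let $\varepsilon\to0$. ∎

*B.2. Rings in series*

Let $\Pi$ be the cyclic permutation matrix of order $N$, let $L$ be a positive multiple of $\Pi-I$, and let $b>0$. The system

$$\dot v_0=(L-bI)v_0,\qquad\dot v_r=(L-bI)v_r+v_{r-1}\quad(1\le r\le\ell)$$

has a Hurwitz Metzler matrix of order $(\ell+1)N$. If $v_1(0)=\dots=v_\ell(0)=0$, then

$$v_\ell(t)=\frac{t^\ell}{\ell!}e^{-bt}e^{tL}v_0(0).\tag{18}$$

The idea is as follows. After $T$ turns around the ring, a pulse is still higher than its average by a factor of order $\sqrt{N/T}$. Means of order $k$ cease to separate successive turns when $T$ is of order $\sqrt k$. The factor $t^\ell$ suppresses the earlier turns.

**Lemma 4.** Let $\ell\ge2$, $k\ge1$ and $n\ge\ell+2$ be integers, and put $T=\lceil2\sqrt{\ell(k+\ell)}\,\rceil$. There is a Hurwitz Metzler system of order at most $n-1$ with two nonnegative solutions whose components $E$ and $f$, at one common index, satisfy $0\le E\le1$ and

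$$f(T)\ge\frac{n^{1/2}}{3e\,\ell^{3/4}(k+\ell)^{1/4}},\tag{19}$$

$$\big|M_j[f](z)-M_j[E](z)\big|\le4e^{-\ell}\qquad(1\le j\le k,\ z>0).\tag{20}$$

*Proof.* Take $N=\lfloor(n-1)/(\ell+1)\rfloor$, $L=N(\Pi-I)$ and $b=\ell/T$. Let $v_0(0)$ be $\ell!\,(e/T)^\ell$ times $\mathbf 1$ for the first solution, and the same number times $Ne_1$ for the second. The first components of (18) are

$$E(t)=\Big(\frac{et}T\Big)^\ell e^{-\ell t/T},\qquad f(t)=E(t)\,N(e^{tL})_{11}.$$

Clearly $0\le E\le E(T)=1$.

Keep only the term containing $\Pi^{NT}=I$ in the series for $e^{TL}=e^{-NT}e^{NT\Pi}$. By (2),

$$f(T)\ge Ne^{-NT}\frac{(NT)^{NT}}{(NT)!}\ge\frac1e\sqrt{\frac NT}.$$

We have $n\le2N(\ell+1)\le3N\ell$ and $T\le3\sqrt{\ell(k+\ell)}$. This proves (19).

Since $L$ is circulant,

$$N(e^{tL})_{11}=\sum_{-N/2<r\le N/2}e^{\lambda_rt},\qquad\lambda_r=N(e^{2\pi\mathrm ir/N}-1).$$

Here $\lambda_0=0$, $\operatorname{Re}\lambda_r\le0$ and $|\lambda_r|\ge4|r|$. In particular, $|z+b-\lambda_r|^2\ge z^2+|\lambda_r|^2$.

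For $r\ne0$, put $\xi=|\lambda_r|^2/(z^2+|\lambda_r|^2)$. Then

$$\begin{aligned}\big|M_j[Ee^{\lambda_rt}](z)\big|&=\Big(\frac eT\Big)^\ell\frac{(j+\ell-1)!}{(j-1)!}\,\frac{z^j}{|z+b-\lambda_r|^{j+\ell}}\\&\le\Big(\frac{e(j+\ell)}{T|\lambda_r|}\Big)^\ell(1-\xi)^{j/2}\xi^{\ell/2}.\end{aligned}$$

The product $(1-\xi)^{j/2}\xi^{\ell/2}$ is largest at $\xi=\ell/(j+\ell)$, so it is at most $(\ell/(j+\ell))^{\ell/2}$. For $j\le k$, using $e^2<8$ and $\ell\ge2$, we obtain

$$\big|M_j[Ee^{\lambda_rt}](z)\big|\le\Big(\frac{e\sqrt{\ell(k+\ell)}}{4T|r|}\Big)^\ell\le\Big(\frac e{8|r|}\Big)^\ell\le\frac{e^{-\ell}}{r^2}.$$

Summing over $r\ne0$ proves (20). ∎

*B.3. The exact order of the loss*

**Theorem 2.** There is an absolute constant $c_0>0$ such that (1) holds for all $n\ge7$ and $k\ge1$.

*Proof. Step 1: The upper bound.* By Theorem 1, $\Lambda(n,k)\le K(n,k)$. If $k\le n^2$, then $K(n,k)-1\le19n^{1/2}k^{-1/4}$. If $k\ge n^2$, then $K(n,k)-1\le(e^2-1)n^2/k$.

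*Step 2: Small orders.* Apply Lemma 4 with $\ell=2$. Then $\kappa_k[f]\le1+4e^{-2}$. By Lemma 3, (19) and $k+2\le3k$,

$$\Lambda(n,k)\ge\frac1{30}\,n^{1/2}k^{-1/4}.\tag{21}$$

*Step 3: Large orders.* Use (18) with

$$\ell=b=1,\qquad N=\lfloor(n-1)/2\rfloor\ge3,\qquad L=\frac{\Pi-I}{1-\cos(2\pi/N)}.$$

The matrix $L$ has the eigenvalue $-1+\mathrm i\Omega$, where

$$\Omega=\cot(\pi/N)\ge\frac N{2\pi}\ge\frac n{19}.$$

It has a corresponding eigenvector $w$ with $w_1=1$ and all entries of modulus one. For any real $\varphi$, the initial vector $v_0(0)=\mathbf 1+\operatorname{Re}(e^{\mathrm i\varphi}w)$ is nonnegative. It produces the component

$$f(t)=te^{-t}\big(1+e^{-t}\cos(\Omega t+\varphi)\big)=\overline f(t)\Big(1-\frac{1-\cos(\Omega t+\varphi)}{e^t+1}\Big),$$

where $\overline f(t)=te^{-t}(1+e^{-t})$. Choose $\varphi$ so that the cosine equals one at a maximum point of $\overline f$. Then

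$$S:=\sup f=\sup\overline f\ge\overline f(1)>\tfrac12 .$$

For $t\le2$ we have $e^t+1<9$. For $t\ge2$ we have $\overline f(t)\le\overline f(2)<7S/9$. In both cases,

$$f(t)\le\frac S9\big(8+\cos(\Omega t+\varphi)\big).$$

If $z\le6k$, Bernoulli's inequality gives

$$\big|M_k[e^{\mathrm i\Omega t}](z)\big|=\Big(1+\frac{\Omega^2}{z^2}\Big)^{-k/2}\le\Big(1+\frac{\Omega^2}{36k}\Big)^{-1/2}.$$

If $z\ge6k$, then $f(t)\le2t$ gives $M_k[f](z)\le2k/z\le1/3<8S/9$. Thus

$$\kappa_k[f]\le\frac S9\Big[8+\Big(1+\frac{\Omega^2}{36k}\Big)^{-1/2}\Big].$$

By Lemma 3, there is an absolute constant $c_1\in(0,1]$ such that

$$\Lambda(n,k)-1\ge\frac19\Big[1-\Big(1+\frac{\Omega^2}{36k}\Big)^{-1/2}\Big]\ge c_1\min\Big\{1,\frac{n^2}k\Big\}.\tag{22}$$

Use (21) when $n^{1/2}k^{-1/4}\ge60$, and (22) otherwise. This proves the lower bound in (1) with $c_0=c_1/60$. ∎

Condition (b) of Definition 1 excludes formulas that exploit cancellation between the data. The next theorem shows that such formulas need very accurate data to do much better.

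**Theorem 3.** Let $\ell\ge2$, $k\ge1$ and $n\ge\ell+2$ be integers, and let $\alpha\ge0$. There are a Metzler matrix $A$ of order $n$ with $s(A)+\alpha<0$, an index $i$ and vectors $\theta,\theta'\succ0$ such that:

(i) every datum of order $k$ of $\theta'$ differs from the corresponding datum of $\theta$ by a relative error of at most $4e^{-\ell}$;

(ii) $\displaystyle\beta_i(\theta')\ge\frac{n^{1/2}}{45\,\ell^{3/4}(k+\ell)^{1/4}}\,\beta_i(\theta)$.

*Proof.* Apply the construction of B.1, with $a=1$ and $\varepsilon\le1/T$, to the two solutions of Lemma 4. Let $\theta$ correspond to $E$ and $\theta'$ to $f$.

By (17) and (20), statement (i) holds for the numbers $g_j$. It also holds for the entries of $R\theta$ when $\varepsilon$ is small, since $\varepsilon R\theta$ and $\varepsilon R\theta'$ both tend to $\theta^\circ\succ0$.

Finally, $\beta_i(\theta)\le2$ and $\beta_i(\theta')\ge e^{-1}f(T)$. Statement (ii) follows from (19) and $6e^2<45$. ∎

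Consider any procedure that knows $A$ exactly, sees the initial bound only through data with relative error up to $4e^{-\ell}$, and always returns a valid factor. The data of $\theta'$ are an admissible input for $\theta$, and on this input it must return at least $\beta_i(\theta')$. For $k\ge\ell$, a precision of order $\ell$ digits can therefore reduce the worst-case loss $n^{1/2}k^{-1/4}$ by a factor of order at most $\ell^{3/4}$.

### 3.3. State bounds for positive CDDEs with bounded disturbances

As in [1], define the ultimate bound $(\eta,\varsigma)$ of (3) by

$$A\eta+B\varsigma+\overline\omega=0,\qquad C\eta+D\varsigma+\overline d=\varsigma .$$

Put $\theta=(\overline\psi-\eta)^+$, $\chi=(\overline\phi-\varsigma)^+$ and

$$W_\alpha=\begin{bmatrix}0&e^{\alpha h_M}RB\\C&e^{\alpha h_M}D\end{bmatrix}.$$

By [1, Lemma 3 and inequalities (12), (14)], $A$ is Hurwitz and $W_0$ is Schur. The hypotheses on $\alpha$ in the next theorem therefore hold for all small $\alpha>0$. Its proof is a standard small-gain comparison.

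**Theorem 4.** Under the assumptions on (3), let $\alpha>0$ be such that $s(A)+\alpha<0$ and $W_\alpha$ is Schur. Let $b$ be a vector with $b_i\ge\beta_i(\theta)$ for all $i$, and set

$$\begin{bmatrix}p\\q\end{bmatrix}=(I-W_\alpha)^{-1}\begin{bmatrix}b\\\chi\end{bmatrix}.\tag{23}$$

(i) For all admissible delays, disturbances and initial values,

$$x(t)\preceq\eta+pe^{-\alpha t},\qquad y(t)\preceq\varsigma+qe^{-\alpha t},\qquad t\ge0 .$$

(ii) If $b_i$ is given by (15), then $(p,q)$ is at most $K(n,k)$ times the vector that (23) gives for the exact factors $b_i=\beta_i(\theta)$.

*Proof.* (i) Fix $\tau>0$ and define the finite vectors

$$X=\sup_{0\le t\le\tau}e^{\alpha t}(x(t)-\eta)^+,\qquad Y=\sup_{-h_M\le t\le\tau}e^{\alpha t}(y(t)-\varsigma)^+ .$$

For $0\le t\le\tau$ and $j=1,2$, we have $y(t-h_j(t))-\varsigma\preceq e^{\alpha h_M}e^{-\alpha t}Y$. Variation of constants gives

$$x(t)-\eta\preceq e^{tA}\theta+e^{\alpha h_M}\int_0^te^{(t-r)A}e^{-\alpha r}BY\,dr\preceq e^{-\alpha t}\big(b+e^{\alpha h_M}RBY\big).$$

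The difference equation and the initial condition give

$$Y\preceq\chi+CX+e^{\alpha h_M}DY .$$

Hence $(I-W_\alpha)(X,Y)\preceq(b,\chi)$. Multiplying by $(I-W_\alpha)^{-1}\succeq0$ yields $(X,Y)\preceq(p,q)$, and $\tau$ was arbitrary.

(ii) This follows from Theorem 1, $K(n,k)\ge1$ and $(I-W_\alpha)^{-1}\succeq0$. ∎

When $B=0$, formula (23) gives $p=b$. By Theorem 2, no other resolvent estimate of order $k$ can then improve the order of the worst-case guarantee in (ii), for $n\ge7$.

**Remark 4.** The delayed term is treated as an input because (14) has no analogue for solutions of (3) with a constant depending only on $k$ and the dimensions. Take $A=-HI_2$, $B=He_1$, $C=e_2^T$, $D=0$ and $h_1\equiv1$, with $x(0)=e_2$, zero history and no disturbance. Then $x_1(t)=H(t-1)e^{-H(t-1)}$ for $t\ge1$, and $x_1(t)=0$ before. Its maximum is $1/e$. The kernel of $M_k$ is at most $\sigma_k/t$, so $\kappa_k[x_1]\le\sigma_k/H$, which tends to zero as $H\to\infty$.

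## 4. Numerical example

**Example 1.** For $H>0$, consider (3) with

$$A=\begin{bmatrix}-H-1&H\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1/8\end{bmatrix},\qquad C=\begin{bmatrix}1/2&0\end{bmatrix},\qquad D=1/8 .$$

Let $h_M=\ln4$, $\overline\omega=(1,7/8)$, $\overline d=3/8$, $\overline\psi=(1,2)$ and $\overline\phi=1$. Then $\eta=\mathbf 1$, $\varsigma=1$, $\theta=e_2$ and $\chi=0$.

The solution of (4) from $e_2$ is $u_1=e^{-t}(1-e^{-Ht})$, $u_2=e^{-t}$. For $0\le\alpha<1$, this gives $\beta_1(e_2)\le1$ and $\beta_2(e_2)=1$. For a general initial bound $\theta$, formula (5) gives

$$\gamma_1(\theta)=\theta_1+\frac{H\theta_2}{1-\alpha},\tag{24}$$

so its loss is at least $H$.

Since $A$ is triangular, Remark 2 applies with $k=1$ and $\sigma_2/\sigma_1=4/e$. The new estimate is

$$\widehat\beta_1(e_2)=\frac4e\cdot\frac H{\big(\sqrt{1-\alpha}+\sqrt{H+1-\alpha}\big)^2}<\frac32 .$$

For $\alpha=1/2$ the values are as follows.

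| $H$ | Smallest factor $\beta_1$ | Factor $\gamma_1$ of [1] | New factor $\widehat\beta_1$ |
|---|---|---|---|
| $10^2$ | 0.969 | 200 | 1.278 |
| $10^4$ | 0.999 | 20000 | 1.451 |

For the full CDDE with $\alpha=1/2$, we have $e^{\alpha h_M}RB\preceq(1/2,1/2)$ and $e^{\alpha h_M}D=1/4$. The row sums of $W_\alpha$ are below one, so it is Schur. Theorem 4 with $b=(3/2,1)$ gives, for every $H$,

$$x_1(t)\le1+\tfrac94e^{-t/2},\qquad x_2(t)\le1+\tfrac74e^{-t/2},\qquad y(t)\le1+\tfrac32e^{-t/2}.$$

Now apply the procedure of [1, Algorithm 1], in the notation of that paper. It selects $p,q$ with $Ap+Bq=-\varrho\mathbf 1$. Since $A\mathbf 1=-\mathbf 1$, its initial bound for (4) is $p+A^{-1}Bq=\varrho\mathbf 1$, and its target is at most $\varrho\mathbf 1$. By (24) and $\alpha<1$, the step length satisfies $T^*\ge\ln(1+H)$.

Each step multiplies the transient term by $1-\mu\ge D=1/8$. The staircase therefore decays at a rate of at most $\ln8/\ln(1+H)$. This tends to zero as $H\to\infty$, while the bounds above keep the rate $1/2$.

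## 5. Conclusion

For stable positive systems of order $n\ge7$, the best resolvent estimate of order $k$ has a worst-case relative error of exact order $\min\{n^2/k,(n^2/k)^{1/4}\}$. The explicit formula (15) attains this order, and rings in series show that no estimate in the class does better. A bounded loss needs about $n^2$ resolvent powers in general, while about $n$ suffice for cascades. The estimate also gives state bounds for positive CDDEs with bounded delays and disturbances. The best absolute constants, and the sharp dependence on the precision in Theorem 3, are not determined here.
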